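# The Exact Asymptotic Cost of Learning in Online Matching with Smooth Concave Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the guarantee of Chen and Wang for online matching with concave returns in random order can be improved. Fix the number $m\ge2$ of bidders and the return function $x^p$, $0<p<1$. Suppose that bids lie in $[0,1]$ and that each bidder's average bid is at least a fixed $\beta\in(0,1)$. We prove that the best competitive ratio with $n$ arrivals is
$$1-(1+o(1))\,\frac{p(1-p)(m-1)}{8\beta}\cdot\frac{\ln n}{n}.$$
More generally, consider smooth, strictly concave returns that scale with $n$. In shrinking neighborhoods of any tie-free market that serves every bidder, the minimax regret is asymptotically $\frac18\sigma^2\ln n$, where $\sigma^2$ is an explicit variance. A re-solving algorithm attains these bounds, and its analysis needs no nondegeneracy assumption. Algorithms that update only when the history doubles, including that of Chen and Wang, lose at least $1/\ln2$ times as much in the worst case.

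## 1. Introduction

An online algorithm that learns from its input pays for the decisions it makes before it has learned enough. For many allocation problems, the order of magnitude of this cost is now understood. Much less is known about its exact size, which is needed to tell whether one near-optimal algorithm is better than another. In this paper, we compute it for a basic model of advertisement allocation.

The model is online matching with concave returns (Devanur and Jain 2012, Chen and Wang 2015). There are $m\ge2$ bidders and $n$ keywords. Keyword $j$ carries a bid vector $b_j=(b_{1j},\dots,b_{mj})\in[0,1]^m$, and the offline problem is
$$\text{maximize }\sum_{i=1}^m M_i\Big(\sum_{j=1}^n b_{ij}x_{ij}\Big)\qquad\text{s.t. }\sum_{i=1}^m x_{ij}\le1,\quad x_{ij}\ge0,\tag{1}$$
with each $M_i$ nondecreasing and concave. In the *random permutation model*, an adversary chooses the bid vectors, which then arrive in uniformly random order. Each keyword must be allocated on arrival.

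**Definition 1 (Regret and relative loss).** Let OPT be the value of (1) and ALG the value obtained by an online algorithm. The *regret* is $\mathrm{OPT}-\mathbb E[\mathrm{ALG}]$, and the *relative loss* is the regret divided by OPT.

Chen and Wang (2015) give a dynamic learning algorithm (DLA), which recomputes dual prices each time the history doubles. Their guarantee involves $\bar b=\frac1n\min_i\sum_jb_{ij}$ and the ratio $\eta$ of the smallest positive bid to the largest bid. Their main example is $M_i(x)=x^p$. For this example, the DLA has relative loss at most $\epsilon$ once $n$ is of order
$$m^2\log(m^2n/\epsilon)\big/\big(\epsilon^3\,\bar b\,\eta^{(2-p)/(1-p)}\big),$$
subject to one further condition on $n$. Our first result identifies the best possible guarantee.

**Theorem 1.** *Fix $m\ge2$, $p\in(0,1)$ and $\beta\in(0,1)$, and let $M_i(x)=x^p$. As $n\to\infty$, the smallest relative loss that an online algorithm can guarantee on all instances with $\bar b\ge\beta$ is*
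$$(1+o(1))\,\frac{p(1-p)(m-1)}{8\beta}\cdot\frac{\ln n}{n}.$$
*The upper bound is attained by a randomized integral algorithm that does not know $n$. The lower bound holds for randomized fractional algorithms that know $n$, even on instances with $\eta\ge\eta_0$, for any fixed $\eta_0<1$.*

Thus, as $\epsilon\to0$, the number of arrivals beyond which a ratio of $1-\epsilon$ can be guaranteed is $(1+o(1))\frac{p(1-p)(m-1)}{8\beta\epsilon}\ln\frac1\epsilon$. The parameter $\eta$ plays no role.

The factor $1/8$ is not special to power functions. We obtain it for all returns of the following form.

**Assumption 1.** *$M_i(w)=nf_i(w/n)$, where $f_i$ does not depend on $n$. It is continuous on $[0,\infty)$ and twice differentiable on $(0,\infty)$, where $f_i'>0$, $f_i''<0$, and $f_i''$ is locally Lipschitz.*

Power returns have this form up to a common factor. Write $F(u)=\sum_if_i(u_i)$, and let $\circ$ denote the coordinatewise product.

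A *market* is a probability measure $\mu$ on $[0,1]^m$. We identify an instance with the empirical distribution of its bid vectors. An *allocation* is a measurable map from bid vectors to $\{x\ge0:\sum_ix_i\le1\}$, and its *load* is $u_\mu(x)=\int b\circ x(b)\,d\mu$. The loads form a compact convex set $K_\mu$, on which $F$ has a unique maximizer $u^*$. For an instance, $\mathrm{OPT}=nF(u^*)$.

We call $\mu$ *interior* if $u_i^*>0$ for all $i$. In that case, put
$$\lambda_i=f_i'(u_i^*),\qquad\kappa_i=-f_i''(u_i^*),\qquad d_i=\lambda_i^2/\kappa_i,\qquad\bar d=\sum_id_i.$$
By the first-order conditions, an allocation with positive load $u$ is optimal if and only if it gives almost every $b\ne0$ entirely to maximizers of $f_i'(u_i)b_i$. We call $\mu$ *tie-free* if $\lambda_ib_i$ has a unique maximizer for almost every $b\neq0$. For an optimal allocation $x^*$, define
$$\xi(b)=b\circ x^*(b)-u^*,\qquad Q(z)=\sum_i\kappa_iz_i^2-\frac{(\lambda\cdot z)^2}{\bar d},\qquad\sigma^2(\mu)=\int Q(\xi)\,d\mu.\tag{2}$$
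If there are ties, $\sigma^2$ may depend on $x^*$, and our upper bound holds for every choice.

Finally, let $R_n(\mu,r)$ be the minimax regret over the instances with $n$ keywords that lie within Wasserstein distance $W_1\le r$ of $\mu$.

**Theorem 2.** *Fix $m\ge2$ and returns satisfying Assumption 1.*

*(a) For each $\alpha>0$ there is a constant $C=C(m,f,\alpha)$ such that, on every instance $\mu$ with $\min_iu_i^*\ge\alpha$, Algorithm RSA below has regret at most $\frac18\sigma^2(\mu)\ln n+C$.*

*(b) If $\mu$ is an interior tie-free market, then*
$$\liminf_{n\to\infty}\frac{R_n(\mu,r)}{\ln n}\ge\frac{\sigma^2(\mu)}8\ \text{ for every }r>0,\qquad\lim_{r\to0}\limsup_{n\to\infty}\frac{R_n(\mu,r)}{\ln n}=\frac{\sigma^2(\mu)}8.$$

An exact constant lets us separate the DLA from the optimum. Call an algorithm *doubling* if, for some integer $t_0\ge1$ that may depend on $n$, the following holds. It discards the first $t_0$ keywords. For $2^kt_0<t\le2^{k+1}t_0$, it allocates keyword $t$ using only $b_t$, the first $2^kt_0$ arrivals and private randomness. The DLA is such an algorithm, with $t_0=\epsilon n$.

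**Theorem 3.** *For doubling algorithms, the lower bounds of Theorems 1 and 2(b) hold with an additional factor $1/\ln2\approx1.44$.*

The lower bound rests on a trade-off. If few keywords are nearly tied, an error in the prices is cheap. If many are, those keywords stabilize the prices and the error is small. We build a market that sits at the worst point of this trade-off in every direction at once.

The harder task is to show that no instance is worse, including instances with atoms or with near-ties at many scales. The natural estimate for a single arrival gives only $1/4$. We gain the missing factor of two from an identity for the Moreau envelope, whose extra term telescopes over time.

Prices learned from a random prefix go back to Devanur and Hayes (2009) and Agrawal, Wang and Ye (2014). The re-solving rule that we use is due to Kesselheim et al. (2014), who applied it to packing programs. Our contribution on the algorithmic side is its sharp analysis. Agrawal and Devanur (2015) obtain logarithmic regret for smooth concave objectives with i.i.d. arrivals.

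The closest results concern generalized-mean welfare. Balseiro and Xia (2022) obtain bounded regret for a known, finitely supported distribution. Yang, Kumar and Kroer (2026) obtain time-averaged regret $\tilde O(1/n)$ for an unknown distribution. Corollary 1 below shows that a logarithmic factor is unavoidable in the latter setting, and gives its exact coefficient.

With hard capacities, logarithmic lower bounds are known up to constant factors (Bray 2019, Li and Ye 2022, Ma et al. 2022). We follow Li and Ye in reducing regret to threshold estimation and applying the van Trees inequality. Yang and Yuan (2026) give sharp local minimax constants for a one-shot stochastic linear program at smooth instances. Our problem is sequential, and our upper bound must also cover nonsmooth instances.

Section 2 analyzes the algorithm, and Section 3 constructs the hard markets. Section 4 treats power returns and generalized means, and Section 5 concludes. Technical proofs are in the Appendix.

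## 2. Re-Solving Algorithm

Let $b_1,b_2,\dots$ now denote the bid vectors in order of arrival, and let $\mu_t$ be the empirical distribution of the first $t$.

> **Algorithm 1: Re-Solving Algorithm (RSA)**
>
> 1. When keyword $t$ arrives, compute an allocation $x^t$ that maximizes $F(u_{\mu_t}(x))$. If there are several, choose one by a rule that depends only on $\mu_t$.
> 2. Give keyword $t$ to bidder $i$ with probability $x_i^t(b_t)$.

Step 1 is the partial problem of Chen and Wang, solved at every arrival and with the current keyword included.

We now prove Theorem 2(a). Fix an instance $\mu$ with $\min_iu_i^*\ge\alpha$ and an optimal allocation $x^*$. In this section, $C$ denotes constants that depend only on $m$, $f$ and $\alpha$. We use the following notation.

- $y(b)=\max_i\lambda_ib_i$, and $\rho(b,x)=y(b)-\lambda\cdot(b\circ x)\ge0$ is the cost of decision $x$ at the optimal prices.
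- $z_t=\int\xi\,d\mu_t$, so that $x^*$ has load $u^*+z_t$ on $\mu_t$. We have $\mathbb Ez_t=0$ and $\mathbb E\|z_t\|^2\le C/t$.
- $\hat u^t=u_{\mu_t}(x^t)$, and $L_t=\int\rho(b,x^t(b))\,d\mu_t=\lambda\cdot(u^*+z_t-\hat u^t)\ge0$.
- $D(u)=F(u^*)+\lambda\cdot(u-u^*)-F(u)$.

On $[0,1]^m$ we have
$$C^{-1}\|u-u^*\|^2\le D(u)\le C\|u-u^*\|^2.\tag{3}$$
For a coordinate $u_i\ge\alpha/2$, this is Taylor's theorem. For $u_i<\alpha/2$, both $(u_i-u_i^*)^2$ and the $i$th term of $D$ lie between positive constants.

Since $F(\hat u^t)\ge F(u^*+z_t)$, we have $L_t+D(\hat u^t)\le D(u^*+z_t)$. Hence
$$\|\hat u^t-u^*\|\le C\|z_t\|.\tag{4}$$

**Lemma 1.** *Let $U$ be the vector of totals delivered by the RSA, divided by $n$. Then $\mathbb E\|U-u^*\|^2\le C/n$, and the regret is at most $\sum_{t=1}^n\mathbb EL_t+C$.*

**Proof.** Let $a_t$ be the vector delivered at time $t$. Let $\mathcal G_t$ be generated by $\mu_t$ together with the arrivals and coin tosses after time $t$. These σ-fields decrease with $t$.

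Given $\mathcal G_t$, the vector $b_t$ has law $\mu_t$, so $\mathbb E[a_t\mid\mathcal G_t]=\hat u^t$. Moreover, $a_t-\hat u^t$ is $\mathcal G_{t-1}$-measurable. These differences are therefore orthogonal, and (4) gives
$$n\|U-u^*\|_{L^2}\le\Big\|\sum_t(a_t-\hat u^t)\Big\|_{L^2}+\sum_t\|\hat u^t-u^*\|_{L^2}\le C\sqrt n.$$
The regret equals $n\lambda\cdot(u^*-\mathbb EU)+n\mathbb ED(U)$. The first term is $\sum_t\mathbb EL_t$, and the second is at most $C$ by (3). □

The next lemma is the source of the constant. One should think of $K$ as the set of possible changes in the loads, $z$ as sampling noise, $v(z)$ as the optimizer's response to the noise, and $\ell(z)$ as the true cost of that response.

**Lemma 2.** *In a Euclidean space, let $K$ be a compact convex set containing $0$, and let $\nu\ne0$ satisfy $\langle\nu,v\rangle\le0$ for all $v\in K$. Let $v(z)$ be the projection of $\nu-z$ onto $K$, let $\ell(z)=-\langle\nu,v(z)\rangle$, and let $P$ be the orthogonal projection onto $\nu^\perp$. Then $\|v(z)\|\le\|z\|$, $0\le\ell(z)\le\frac12\|z\|^2$, and*
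$$|\ell(z)-\ell(z')|\le2(\|z\|+\|z'\|)\,\|z-z'\|.\tag{5}$$
*Furthermore, for every vector $g$ and every $T\ge1$,*
$$\int_1^T\ell(g/\sqrt t)\,dt\le\frac{\|Pg\|^2}8\ln T+\frac{\|g\|^2}2+\frac{\|g\|^3}{2\|\nu\|}.\tag{6}$$

**Proof.** The map $v$ is 1-Lipschitz and $v(0)=0$. Define
$$\phi(z)=\min_{v\in K}\Big\{\tfrac12\|z+v\|^2-\langle\nu,v\rangle\Big\}=\tfrac12\operatorname{dist}(\nu-z,K)^2+\langle\nu,z\rangle-\tfrac12\|\nu\|^2.$$
The minimum is attained at $v(z)$. The function $\phi$ is continuously differentiable with $\nabla\phi(z)=z+v(z)$, and
$$0\le\phi=\ell+\tfrac12\|\nabla\phi\|^2\le\tfrac12\|z\|^2.$$
This gives the bounds on $\ell$, and also $\|\nabla\phi(z)\|\le\|z\|$. Since $\nabla\phi$ is 2-Lipschitz, (5) follows.

Writing $v=v(z)$, we rearrange $\ell=\phi-\frac12\|\nabla\phi\|^2$ as
$$\ell(z)=\Big[\phi(z)-\tfrac12\langle z,\nabla\phi(z)\rangle\Big]-\tfrac12\langle v,z+v\rangle.\tag{7}$$
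Split the last inner product along $\nu^\perp$ and $\nu$. On $\nu^\perp$, completing the square gives $-\langle Pv,Pz+Pv\rangle\le\frac14\|Pz\|^2$. The component of $v$ along $\nu$ has length $\ell(z)/\|\nu\|\le\|z\|^2/(2\|\nu\|)$. Therefore
$$-\tfrac12\langle v,z+v\rangle\le\tfrac18\|Pz\|^2+\frac{\|z\|^3}{4\|\nu\|}.$$
At $z=g/\sqrt t$, the bracket in (7) equals $\frac d{dt}\big[t\,\phi(g/\sqrt t)\big]$. Since $0\le t\,\phi(g/\sqrt t)\le\frac12\|g\|^2$, its integral is at most $\frac12\|g\|^2$. Integrating the other two terms gives (6). □

We apply Lemma 2 with
$$\langle z,z'\rangle=\sum_i\kappa_iz_iz_i',\qquad\nu_i=\lambda_i/\kappa_i,\qquad K=K_\mu-u^*.$$
Then $\langle\nu,v\rangle=\lambda\cdot v$ and $\|Pz\|^2=Q(z)$. The associated norm is equivalent to the usual one, up to constants $C$. By the defining property of a projection,
$$u^*+v(z)\ \text{ maximizes }\ q(z)\cdot u\ \text{ over }K_\mu,\qquad\text{where }q(z)=\lambda-\kappa\circ(z+v(z)).\tag{8}$$

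It remains to compare $L_t$ with $\ell$. This is where a nondegeneracy assumption would normally enter, since a small change in prices can change the winner of many keywords. We use the following property of matchings instead.

**Lemma 3.** *Let $q$ be a vector with positive entries, and let $u$ maximize $q\cdot u$ over $K_\mu$. Then some allocation $x$ with load $u$ satisfies*
$$\int\sum_i\lambda_ib_i\,|x_i(b)-x_i^*(b)|\,d\mu\le2m\sum_i\lambda_i|u_i-u_i^*|.$$

So the response to the noise needs to move only a small part of the market, and a sample represents that part accurately. This yields the first of the next two lemmas. The second is a central limit estimate. Lemmas 3–5 are proved in the Appendix.

**Lemma 4.** *For $1\le t\le n$, $\ \mathbb EL_t\le\mathbb E\ell(z_t)+Ct^{-6/5}$.*

**Lemma 5.** *Let $G$ be a centered Gaussian vector with covariance $\Sigma=\int\xi\xi^\top d\mu$. For $1\le t\le n$,*
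$$\mathbb E\ell(z_t)\le\mathbb E\ell(G/\sqrt t)+\frac C{\sqrt{tn}}+\frac{C(1+\ln t)}{t^{3/2}}.$$

**Proof of Theorem 2(a).** The error terms in Lemmas 4 and 5 sum to at most $C$ over $t\le n$. By (5), $\mathbb E\ell(G/\sqrt\tau)$ varies by at most $C/t^2$ as $\tau$ ranges over $[t,t+1]$. Lemma 1 and (6) therefore bound the regret by
$$\mathbb E\int_1^n\ell(G/\sqrt t)\,dt+C\le\frac{\mathbb EQ(G)}8\ln n+C=\frac{\sigma^2(\mu)}8\ln n+C.\qquad\square$$

An algorithm that knew the set of bid vectors could round $x^*$ independently, and by (3) its regret would be at most $C$. The logarithmic term is thus entirely a cost of learning.

## 3. Lower Bound

Call an interior market $\mu$ *separated* if it has an atom at $b=0$ and, for some $\gamma>0$, almost every $b\ne0$ satisfies $\lambda_kb_k\le e^{-\gamma}y(b)$ for all bidders $k$ but one. The following lemma, proved in the Appendix, allows us to work with such markets.

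**Lemma 6.** *Let $\mu$ be interior and tie-free. If $\mu_k\to\mu$ in $W_1$, then $u^*(\mu_k)\to u^*(\mu)$ and $\sigma^2(\mu_k)\to\sigma^2(\mu)$, for any choice of optimal allocations. Moreover, $\mu$ is a limit of separated markets.*

For a family of markets $\mu_\theta$, we write $u^\theta$, $\lambda^\theta$ and $\rho_\theta$ for the optimal loads, the optimal prices and the cost $\rho$ at those prices. Constants in $O(\cdot)$ below depend only on $\mu$ and $f$.

**Proposition 1.** *Let $\mu$ be separated and let $\delta>0$ be small enough. There are a random parameter $\theta$, markets $\mu_\theta$ and a number $J>0$ with the following properties.*

*Each $\mu_\theta$ is within $O(\delta)$ of $\mu$ in total variation, and $u^\theta=u^*+O(\delta)$. Suppose that, given $\theta$, the arrivals are i.i.d. with law $\mu_\theta$. If a decision $x_t$ depends only on $b_t$, on the first $N<t$ arrivals and on private randomness, then*
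$$\mathbb E\rho_\theta(b_t,x_t)\ge(1-O(\delta))\,\frac{\sigma^2(\mu)}{8(N+J)}.$$

**Proof.** We add a small mass of nearly tied keywords to $\mu$. The parameter $\theta$ changes only the frequencies of the other keywords, but it thereby moves the thresholds at which the nearly tied ones should be divided.

*Step 1: the markets.* Take $\delta<\gamma$, and put $y_0=e^{-\delta}\min_i\lambda_i$ and $\omega_{ik}=d_id_k/\bar d$. For $i<k$ and $\tau\in[-\delta,\delta]$, the *contested keyword* $b^{ik}(\tau)$ has bids
$$b_i=y_0e^\tau/\lambda_i,\qquad b_k=y_0/\lambda_k,$$
and all other bids zero. Let $\chi$ be the measure that gives these keywords density $\omega_{ik}/y_0$ in $\tau$. It has mass $O(\delta)$, and it is singular with respect to $\mu$ because $\delta<\gamma$.

At prices $\lambda$, the measure $\chi$ gives bidder $i$ a load $c_i=O(\delta)$. To compensate, multiply the $\mu$-mass of the nonzero keywords won by $i$ by $1-c_i/u_i^*$. Then adjust the atom at $0$ to restore total mass one. The result is a market $\chi+w\mu$, with $w=1+O(\delta)$ uniformly, whose load at prices $\lambda$ is exactly $u^*$.

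For $\|\theta\|\le\delta$, define
$$\mu_\theta=\chi+(w+\theta\cdot\xi)\,\mu.$$
This is a probability measure because $\int\xi\,d\mu=0$. With $\Sigma=\int\xi\xi^\top d\mu$, its Fisher information satisfies
$$I(\theta)=\int\frac{\xi\xi^\top}{w+\theta\cdot\xi}\,d\mu\preceq(1+O(\delta))\,\Sigma.\tag{9}$$

*Step 2: the optimal thresholds.* Consider prices $\lambda_ie^{s_i}$ with $\|s\|_\infty<\delta/2$. The keywords of $\mu$ keep their winners, and $b^{ik}(\tau)$ goes to $i$ when $\tau>s_k-s_i$. The resulting load $u$ on $\mu_\theta$ satisfies
$$\lambda_i(u_i-u_i^*)=\lambda_i(\Sigma\theta)_i+\sum_{k>i}\omega_{ik}\big(1-e^{s_k-s_i}\big)+\sum_{k<i}\omega_{ki}(s_i-s_k).$$
This allocation is optimal if $f_i'(u_i)=\lambda_ie^{s_i}$ for all $i$. These equations hold at $(s,\theta)=(0,0)$. Their linearization there is
$$-d_is_i=\lambda_i(\Sigma\theta)_i+d_i(s_i-\bar s),\qquad\bar s=\sum_kd_ks_k/\bar d.\tag{10}$$
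The coefficient matrix of $s$ is a positive diagonal matrix plus a graph Laplacian, so it is invertible. The implicit function theorem gives a $C^1$ solution $s(\theta)$ near $0$.

Let $\tau_{ik}(\theta)=s_k(\theta)-s_i(\theta)$. From (10),
$$\nabla\tau_{ik}(0)=\tfrac12\Sigma h_{ik},\qquad h_{ik}=\frac{\lambda_i}{d_i}e_i-\frac{\lambda_k}{d_k}e_k,$$
where $e_i$ is the $i$th unit vector. Expanding the squares shows that $\sum_{i<k}\omega_{ik}(h_{ik}\cdot z)^2=Q(z)$. Thus the numbers $V_{ik}=h_{ik}^\top\Sigma h_{ik}$ satisfy
$$\sum_{i<k}\omega_{ik}V_{ik}=\sigma^2(\mu).\tag{11}$$

Choose $\delta_1>0$ so small that, on the cube $[-\delta_1,\delta_1]^m$, we have $\|\theta\|\le\delta$ and $\|s(\theta)\|_\infty<\delta/2$, and also
$$h_{ik}\cdot\nabla\tau_{ik}(\theta)\ge(\tfrac12-\delta)V_{ik}\quad\text{whenever }V_{ik}>0.$$
Let the coordinates of $\theta$ be independent with density $\delta_1^{-1}\cos^2(\pi\theta_i/2\delta_1)$ on $[-\delta_1,\delta_1]$.

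*Step 3: a decision rule is an estimator.* Fix the first $N$ arrivals and the private randomness. For a pair $i<k$, let $a(\tau)\in[0,1]$ be the share of $b^{ik}(\tau)$ that the rule would give to $i$. The best use of the remainder is to give it to $k$. Hence the cost on this keyword is at least
$$(1-O(\delta))\,y_0\,|\tau-\tau_{ik}|\cdot\big|a(\tau)-\mathbf 1\{\tau>\tau_{ik}\}\big|.$$
Let $A_+=\int_{\tau_{ik}}^{\delta}(1-a)$ and $A_-=\int_{-\delta}^{\tau_{ik}}a$. A function with values in $[0,1]$ and integral $A$ on $[0,\infty)$ has first moment at least $A^2/2$. So the expected cost from this pair is at least $(1-O(\delta))\,\omega_{ik}(A_+^2+A_-^2)/2$.

The statistic $\hat\tau_{ik}=\delta-\int_{-\delta}^\delta a$ does not involve $\theta$, and $\hat\tau_{ik}-\tau_{ik}=A_+-A_-$. Since $A_\pm\ge0$, we obtain
$$\mathbb E\rho_\theta(b_t,x_t)\ge(1-O(\delta))\sum_{i<k}\frac{\omega_{ik}}2\,\mathbb E\big(\hat\tau_{ik}-\tau_{ik}(\theta)\big)^2.\tag{12}$$

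*Step 4: estimation error.* Suppose $V_{ik}>0$. The van Trees inequality (Fact 3 in the Appendix) in direction $h_{ik}$, together with (9), gives
$$\mathbb E\big(\hat\tau_{ik}-\tau_{ik}(\theta)\big)^2\ge\frac{(\frac12-\delta)^2V_{ik}^2}{(1+O(\delta))NV_{ik}+\pi^2\|h_{ik}\|^2/\delta_1^2}\ge(1-O(\delta))\frac{V_{ik}}{4(N+J)},$$
where $J$ is any upper bound on the numbers $\pi^2\|h_{ik}\|^2/(\delta_1^2V_{ik})$. Substituting into (12) and using (11) proves the proposition. □

**Proof of Theorem 2(b).** The upper bound follows from part (a) and Lemma 6. For the lower bound, Lemma 6 lets us assume that $\mu$ is separated. Take $\delta$ so small that every $\mu_\theta$ is within $r/2$ of $\mu$.

Draw $\theta$, and then draw $n$ i.i.d. keywords from $\mu_\theta$. Let $\mathcal B$ be the resulting instance. Given $\mathcal B$, the order of arrival is uniformly random. Below, $C$ may depend on $\mu$, $f$, $\delta$ and $r$, but not on $n$ or on the algorithm.

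Applied to $\mathcal B$, the optimal allocation of $\mu_\theta$ has a load with mean $u^\theta$ and variance at most $C/n$. So (3) gives $\mathbb E[\mathrm{OPT}\mid\theta]\ge nF(u^\theta)-C$. On the other hand, let $U$ be the normalized load of any online algorithm. By concavity,
$$\mathbb E[\mathrm{ALG}\mid\theta]\le nF(u^\theta)+n\lambda^\theta\cdot\big(\mathbb E[U\mid\theta]-u^\theta\big)=nF(u^\theta)-\sum_t\mathbb E[\rho_\theta(b_t,x_t)\mid\theta].$$
Consequently,
$$\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\ge\sum_{t=1}^n\mathbb E\rho_\theta(b_t,x_t)-C.\tag{13}$$
By Proposition 1 with $N=t-1$, the right side is at least $(1-O(\delta))\frac{\sigma^2(\mu)}8\ln n-C$.

The probability that $W_1(\mathcal B,\mu)>r$ is exponentially small in $n$. To see this, partition $[0,1]^m$ into finitely many small cells and apply Hoeffding's inequality to each. Since regret never exceeds $Cn$, some instance within distance $r$ of $\mu$ has regret at least $(1-O(\delta))\frac{\sigma^2(\mu)}8\ln n-C$. Let $\delta\to0$. □

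**Proof of Theorem 3.** We use (13) again. A discarded keyword has expected cost $\lambda^\theta\cdot u^\theta\ge1/C$. So if $t_0>\ln^2n$, the right side of (13) is already $\Omega(\ln^2n)$.

Otherwise, apply Proposition 1 with $N=2^kt_0$ to each of the $2^kt_0$ keywords of phase $k$. Summing over the complete phases gives
$$\sum_{k\ge0:\ 2^{k+1}t_0\le n}\frac{2^kt_0}{2^kt_0+J}\ge\log_2(n/t_0)-1-2J=(1-o(1))\frac{\ln n}{\ln2}.$$
This replaces $\ln n$ in the preceding proof. The lower bound of Theorem 1 is derived below from the same proof, so it gains the same factor. □

## 4. Power Returns and Generalized Means

We now maximize $\sigma^2$ over markets. It costs nothing to allow any exponent $p<1$. Let $f_i(u)=u^p/p$, or $f_i(u)=\ln u$ when $p=0$, and put $S=\lambda\cdot u^*=\sum_i(u_i^*)^p$.

**Lemma 7.** *Suppose that $\int b_i\,d\mu\ge\beta$ for all $i$. Then $\min_iu_i^*\ge\alpha$ for some $\alpha=\alpha(m,p,\beta)>0$, and*
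$$\sigma^2(\mu)\le(1-p)(m-1)S/\beta.$$

**Proof.** The market is interior because $f_i'(0+)=\infty$. For each $i$,
$$\lambda_i\beta\le\int y\,d\mu=S.$$
If $p\ge0$, then $S\le m$. If $p<0$, comparison with the equal split gives $S\le m(\beta/m)^p$. Since $\lambda_i=(u_i^*)^{p-1}$, the first claim follows.

Here $\kappa_i=(1-p)\lambda_i/u_i^*$, so $u^*$ is parallel to $\nu$ and $Q(\xi)=Q(b\circ x^*)$. The form $Q$ is convex, $Q(e_i)=\kappa_i(1-d_i/\bar d)$, and $b_i^2\le b_i$. Therefore
$$\sigma^2\le\sum_i\kappa_i\Big(1-\frac{d_i}{\bar d}\Big)\int b_i^2x_i^*\,d\mu\le(1-p)\sum_i\lambda_i\Big(1-\frac{d_i}{\bar d}\Big)\le\frac{(1-p)(m-1)S}\beta.\qquad\square\tag{14}$$

The bound is tight in the limit. Choose $\beta'\in(\beta,1)$, and choose $\gamma>0$ with $e^{-\gamma}\beta'>\beta$ and $e^{-\gamma}>\eta_0$. Let $\mu^\circ$ be the following market. With probability $1-\beta'$, all bids are zero. Otherwise, a uniformly random bidder bids $1$ and all others bid $e^{-\gamma}$.

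This market is separated, with $u_i^*=\beta'/m$ and equal prices. The first two inequalities in (14) are equalities, and $S=\beta'\lambda_1$. Hence
$$\sigma^2(\mu^\circ)/S=(1-p)(m-1)/\beta'.\tag{15}$$

**Proof of Theorem 1.** For $0<p<1$, we have $\mathrm{OPT}=nS/p$ in our normalization. The upper bound follows from Theorem 2(a) and Lemma 7.

For the lower bound, apply the proof of Theorem 2(b) to $\mu^\circ$. For small $r$, all instances within distance $r$ of $\mu^\circ$ have $\bar b\ge\beta$. By Lemma 6, their values of $S$ approach that of $\mu^\circ$ as $r\to0$. The positive bids on contested keywords lie in $[e^{-2\delta},1]$, so for small $\delta$ the hard instances have $\eta\ge\eta_0$. Now use (15), and let $r\to0$ and $\beta'\downarrow\beta$. □

The same argument covers the generalized means $\Phi(u)=(\frac1m\sum_iu_i^p)^{1/p}$. The case $p=0$ is the geometric mean, or Nash welfare.

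**Corollary 1.** *Fix $m\ge2$, $-\infty<p<1$ and $\beta\in(0,1)$. For the objective $\Phi$, the minimax relative loss over instances with $\bar b\ge\beta$ is*
$$(1+o(1))\,\frac{(1-p)(m-1)}{8\beta}\cdot\frac{\ln n}n.$$
*The same holds for $1-\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$ when arrivals are i.i.d. from an unknown distribution on $[0,1]^m$ with all mean bids at least $\beta$.*

**Proof.** The functions $\Phi$ and $F$ have the same maximizers. If $p\le0$, replace $f_i$ below $\alpha/2$ by its second-order Taylor polynomial at $\alpha/2$. Then Assumption 1 holds, and the optimal loads in question are unchanged.

The function $\Phi$ is concave and bounded on $[0,1]^m$. It is smooth near $u^*$, with $\nabla\Phi(u^*)=\Phi(u^*)\lambda/S$. So on $[0,1]^m$,
$$\frac{\lambda\cdot(u^*-U)}S\le1-\frac{\Phi(U)}{\Phi(u^*)}\le\frac{\lambda\cdot(u^*-U)}S+C\|U-u^*\|^2.\tag{16}$$
For the RSA, $n\lambda\cdot(u^*-\mathbb EU)$ is at most the regret for $F$, and $\mathbb E\|U-u^*\|^2\le C/n$ by Lemma 1. Theorem 2(a) and Lemma 7 now give the upper bound.

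For the lower bound, repeat the derivation of (13) at $\mu^\circ$, using (16) at $u^\theta$ in place of (3) and concavity. This gives (13) for the objective $n\Phi$, with the sum multiplied by $(1-O(\delta))\Phi(u^*)/S$. We conclude as before by (15).

This lower bound already uses i.i.d. arrivals. For the i.i.d. upper bound, condition on the set of arrivals. For any fixed $\beta''<\beta$, it has $\bar b\ge\beta''$ except with exponentially small probability. □

## 5. Conclusion

For a fixed number of bidders and smooth, strictly concave returns, we have determined the leading term of the minimax loss in random-order online matching. Re-solving at every arrival attains it, and the doubling schedule of the DLA does not.

Three questions remain open. Our error terms are not uniform in $m$, so we do not know how fast $m$ may grow with $n$. Theorem 3 is only a lower bound, and we have not determined the exact constant for doubling algorithms. Finally, returns with kinks, such as hard budgets, fall outside Assumption 1.

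## Appendix

We use three published results.

**Fact 1 (Bernstein's inequality without replacement; van der Vaart and Wellner 1996, 2.14.19).** *Let $\mu_t$ be the empirical law of $t$ draws without replacement from an instance $\mu$. If $|h|\le1$ and $\int h^2d\mu\le V$, then*
$$\mathbb P\Big(\Big|\int h\,d\mu_t-\int h\,d\mu\Big|\ge s\Big)\le2\exp\Big(-\frac{ts^2}{2V+2s}\Big).$$

**Fact 2 (Zhai 2018, Theorem 1.1).** *Let $X_1,\dots,X_t$ be i.i.d. centered vectors in $\mathbb R^m$ with $\|X_s\|\le B$, and let $G$ be a centered Gaussian with the same covariance. Then $W_2(t^{-1/2}\sum_sX_s,\,G)\le5\sqrt m\,B(1+\ln t)/\sqrt t$.*

**Fact 3 (van Trees inequality; Gill and Levit 1995).** *Let $\theta$ have the prior of Proposition 1. Let $\mu_\theta$ have densities that are smooth in $\theta$ and bounded away from $0$ and $\infty$, with bounded derivatives and Fisher information $I(\theta)$. For every $C^1$ function $\tau$, every vector $h\neq0$, and every possibly randomized estimator $\hat\tau$ based on $N$ i.i.d. observations,*
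$$\mathbb E(\hat\tau-\tau(\theta))^2\ge\frac{(\mathbb E[h\cdot\nabla\tau(\theta)])^2}{N\,\mathbb E[h^\top I(\theta)h]+\pi^2\|h\|^2/\delta_1^2}.$$

**Proof of Lemma 3.** The proof is a flow decomposition. Recall that $\mu$ has finite support. Among the allocations with load $u$, choose $x$ to minimize $\int\|x-x^*\|_1\,d\mu$. Since $u$ maximizes $q\cdot u$, the allocation $x$ gives each $b\neq0$ entirely to maximizers of $q_ib_i$.

For each $b\ne0$, write $x(b)-x^*(b)$ as a sum of transfers from bidders whose share falls to bidders whose share rises. A transfer from $i$ to $k$ satisfies
$$\lambda_ib_i=y(b)\ge\lambda_kb_k,\qquad q_kb_k\ge q_ib_i>0.$$
Hence $q_k/\lambda_k\ge q_i/\lambda_i$, with equality only if $\lambda_kb_k=y(b)$.

Suppose that some transfers form a directed cycle. Then equality holds along the whole cycle. Undo a $\mu$-mass $\varepsilon/y(b)$ of each of these transfers, for a small $\varepsilon>0$. Each bidder $i$ on the cycle gains and loses the same load $\varepsilon/\lambda_i$, while the distance to $x^*$ falls. This contradicts the choice of $x$.

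We may therefore number the bidders so that every transfer goes from a lower index to a higher one. Let $o_i$ and $g_i$ be $\lambda_i$ times the load that $i$ loses and gains, respectively, so that $o_i-g_i=\lambda_i(u_i^*-u_i)$. Valued in this way, the gain from a transfer is at most its loss. Thus $\sum_{k\le i}g_k\le\sum_{k<i}o_k$, and
$$o_i\le\sum_{k\le i}(o_k-g_k)\le\sum_k\lambda_k|u_k-u_k^*|.$$
The integral in the lemma equals $\sum_i(o_i+g_i)$, which is at most $2\sum_io_i$. □

**Proof of Lemma 4.** Since $L_t\le C$, we may assume that $t$ exceeds a suitable constant. Put $r_t=t^{-0.49}$ and $s_t=t^{-0.73}$. Let $\mathcal N$ be a $(1/t)$-net of the ball $\|z\|\le r_t$, contained in that ball, with at most $Ct^m$ points. On this ball $\|q(z)-\lambda\|\le Cr_t$, so $q(z)$ has positive entries.

For $z\in\mathcal N$, Lemma 3 and (8) give an allocation $x^z$ with load $u^*+v(z)$. It assigns every keyword of $\mu$ optimally at prices $q(z)$. Define
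$$h^z(b)=b\circ\big(x^z(b)-x^*(b)\big),\qquad\rho^z(b)=\rho(b,x^z(b))=-\lambda\cdot h^z(b).$$
Then $\int h^zd\mu=v(z)$ and $\int\rho^zd\mu=\ell(z)$. By Lemma 3, $\int\|h^z\|\,d\mu\le Cr_t$. Since $q(z)\cdot h^z(b)\ge0$, we also have
$$0\le\rho^z\le(q(z)-\lambda)\cdot h^z\le Cr_t\|h^z\|.$$
So the coordinates of $h^z$ and the function $\rho^z/r_t$ are bounded by $C$, and their second moments are at most $Cr_t$.

Now $ts_t^2/r_t=t^{0.03}$ and $tr_t^2=t^{0.02}$. By Fact 1 and a union bound, with probability at least $1-Ct^{-2}$ we have $\|z_t\|\le r_t$ and, for all $z\in\mathcal N$,
$$\Big\|\int h^zd\mu_t-v(z)\Big\|\le Cs_t,\qquad\int\rho^zd\mu_t\le\ell(z)+Cr_ts_t.$$

On this event, choose $z\in\mathcal N$ within $1/t$ of $z_t$, and let $w=u_{\mu_t}(x^z)$. Then $w=u^*+z+v(z)+O(s_t)$, and so
$$q(z)=\lambda-\kappa\circ(w-u^*)+O(s_t).$$
By (4), Assumption 1 and $r_t^2\le s_t$, we likewise have
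$$\nabla F(\hat u^t)=\lambda-\kappa\circ(\hat u^t-u^*)+O(s_t).$$
Over $K_{\mu_t}$, the point $w$ maximizes $q(z)\cdot u$, and the point $\hat u^t$ maximizes $\nabla F(\hat u^t)\cdot u$. Therefore
$$0\le\big(q(z)-\nabla F(\hat u^t)\big)\cdot(w-\hat u^t)\le-C^{-1}\|w-\hat u^t\|^2+Cs_t\|w-\hat u^t\|,$$
which gives $\|w-\hat u^t\|\le Cs_t$. Using $\nabla F(\hat u^t)\cdot(w-\hat u^t)\le0$ once more, we get
$$L_t=\int\rho^zd\mu_t+\lambda\cdot(w-\hat u^t)\le\int\rho^zd\mu_t+\big(\lambda-\nabla F(\hat u^t)\big)\cdot(w-\hat u^t)\le\ell(z)+Cr_ts_t.$$
By (5), $\ell(z)\le\ell(z_t)+Cr_t/t$. Since $r_ts_t\le t^{-6/5}$, and since $L_t\le C$ and $\ell\ge0$ outside the event, the lemma follows. □

**Proof of Lemma 5.** By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\ell(z_t)-\mathbb E\ell(G/\sqrt t)\le\frac Ct\,W_2(\sqrt t\,z_t,G).$$
It suffices to show that this distance is at most $C\sqrt{t/n}+C(1+\ln t)/\sqrt t$. For $t>n/2$ this is immediate, since both vectors have bounded second moments.

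For $t\le n/2$, we use the standard coupling of sampling with and without replacement. Draw keywords $I_1',I_2',\dots$ independently and uniformly. Let $I_s=I_s'$ if $I_s'\notin\{I_1,\dots,I_{s-1}\}$, and otherwise let $I_s$ be uniform among the unused keywords. Then $I_1,I_2,\dots$ is a sample without replacement.

The difference $\xi(I_s)-\xi(I_s')$ is bounded, and it is nonzero with probability at most $s/n$. Its conditional mean given the past is $-(s-1)z_{s-1}/(n-s+1)$, which has $L^2$ norm at most $C\sqrt s/n$. Separating the martingale part from the conditional means, we find
$$\Big\|\sum_{s\le t}\big(\xi(I_s)-\xi(I_s')\big)\Big\|_{L^2}\le C\Big(\sum_{s\le t}\frac sn\Big)^{1/2}+C\sum_{s\le t}\frac{\sqrt s}n\le\frac{Ct}{\sqrt n}.$$
Divide by $\sqrt t$ and apply Fact 2 to the vectors $\xi(I_s')$. □

**Proof of Lemma 6.** The support function of $K_\mu$ is $q\mapsto\int\max\{0,\max_iq_ib_i\}\,d\mu$. For $\|q\|\le1$, the integrand is 1-Lipschitz in $b$. Hence $K_{\mu_k}\to K_\mu$ in Hausdorff distance. Since $F$ is continuous and its maximizer on $K_\mu$ is unique, the optimal loads converge. So do $\lambda$ and $\kappa$.

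By Skorokhod's theorem, we can couple $b^k\sim\mu_k$ and $b\sim\mu$ so that $b^k\to b$ almost surely. Almost surely, $b$ is either zero or has a unique winner. In both cases $b^k\circ x^k(b^k)\to b\circ x^*(b)$, for any optimal allocations $x^k$ of $\mu_k$. Bounded convergence gives $\sigma^2(\mu_k)\to\sigma^2(\mu)$.

For the last claim, multiply every losing bid in $\mu$ by $e^{-2\gamma}$. This leaves the optimal loads and prices unchanged. Then mix in an atom at $0$ of mass $\gamma'$. Keeping the same winners gives the load $(1-\gamma')u^*$. If $\gamma'$ is small enough relative to $\gamma$, each winner still leads by a factor $e^\gamma$ at the prices $\nabla F((1-\gamma')u^*)$. The allocation is therefore optimal, and the new market is separated. It converges to $\mu$ as $\gamma,\gamma'\to0$. □
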